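\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newcommand{\cc}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\eps}{{\varepsilon}}
\newcommand{\eins}{{\mathbf 1}}
\newcommand{\gs}{{\mathsf g}}
\newcommand{\tr}{\mathrm{tr}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\Imm}{Imm}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Quantum Types of Non-Identical Sources:\\ Two-Sided Estimates and the Approximation of Positive Semidefinite Immanants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate, from above and below, the probability that the isotypical measurement of the symmetric group returns a given Young frame $\lambda$ on an arbitrary product state on $(\cc^d)^{\otimes n}$. The estimate is the value of a convex program that involves only i.i.d.\ states. Its logarithmic error is always $O(n)$. It is also $O(\sqrt{n\lambda_1}\log^{3/2}(nd)+\ell\log n)$, where $\lambda_1$ is the length of the first row and $\ell$ is the number of rows. This gives the exact exponent for frames with short rows and columns, including the regime $n\approx d^2$, where the usual prefactors of the method of types are too large to be useful. For types of highest weight we prove a two-sided estimate with optimal constants, which determines the exponent of every frame in fixed dimension.

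As a consequence, every immanant of a positive semidefinite $n\times n$ matrix can be approximated in deterministic polynomial time within a factor $2\cdot14^n$. For all but a vanishing fraction of the frames the factor is $\exp(O(n^{3/4}\log^2n))$, although a subexponential factor is known to be NP-hard for the permanent.
\end{abstract}

\section{Introduction}
A method of types needs a decomposition of the sample space into few classes and a formula for the probability of each class. For $n$ quantum systems, the symmetric group supplies the decomposition: the isotypical projections $P_\lambda$, labelled by Young frames. This paper is about the formula, for sources whose $n$ outputs are independent but otherwise arbitrary.

For $n$ copies of a state $\rho$ in fixed dimension, the probability of $\lambda$ has the exponent $D(\bar\lambda\|\mathrm{spec}\,\rho)$, where $\bar\lambda=\lambda/n$ \cite{ars,keyl-werner}. Keyl \cite{keyl} refined the measurement so that it estimates the eigenbasis too. N\"otzel \cite{noetzel} proposed a method of types based on the intersections $P_{f,\lambda}$ of isotypical and frequency typical subspaces, and applied it to hypothesis testing for arbitrarily varying sources. Using Ahlswede's robustification \cite{ahlswede}, he showed that states $\rho_1,\ldots,\rho_n$ from a finite set $\mathbf S$, with average $\bar\rho$, satisfy
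\begin{align}\label{eq:noetzel}
\tr\{P_\lambda\,\rho_1\otimes\ldots\otimes\rho_n\}\leq(2n)^{|\mathbf S|+d^2}e^{-nD(\bar\lambda\|\mathrm{spec}\,\bar\rho)}.
\end{align}
Quantum types of i.i.d.\ sources have since been developed in \cite{hayashi,grootveld}, and testing with non-identical copies in \cite{dfmo,glhl}.

The bound (\ref{eq:noetzel}) is one-sided, and its exponent is in general not the true one. It says nothing if all the $\rho_i$ are different or if $n\leq d^2$. For a fixed dimension and a fixed block of states that is repeated many times, the true exponent can be obtained from the theory of moment map estimation \cite{franks-walter,bcv}. We look for a formula that holds uniformly in the states and in the dimension.

There is a computational reason to doubt that such a formula exists. If the $\rho_i$ are pure with Gram matrix $A$, then
\begin{align}\label{eq:imm}
\tr\{P_\lambda\,\rho_1\otimes\ldots\otimes\rho_n\}=\frac{\chi_\lambda(\mathrm{id})}{n!}\Imm_\lambda(A),\qquad\Imm_\lambda(A):=\sum_{\sigma\in S_n}\chi_\lambda(\sigma)\prod_{i=1}^nA_{i\sigma(i)},
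\end{align}
where $\chi_\lambda$ is the irreducible character. So the probabilities of quantum types are the \emph{immanants} of positive semidefinite matrices, among them the determinant and the permanent. On general matrices, exact evaluation of immanants is hard, under standard assumptions, unless the frame is close to a single column \cite{curticapean}.

For positive semidefinite permanents, Anari, Gurvits, Oveis Gharan and Saberi \cite{agos} achieved the approximation factor $e^{(1+\gamma)n}$, where $\gamma$ is Euler's constant. Ebrahimnejad, Nagda and Oveis Gharan \cite{eno} proved that $e^{(\gamma-\eps)n}$ is NP-hard, and the factor $e^{(\gamma+o(1))n}$ was reached in \cite{ae}. The other normalized immanants lie between determinant and permanent, by Schur's inequality and the recent proof of Lieb's conjecture for them \cite{lieb}. These bounds can be arbitrarily far apart, and we know of no earlier simply exponential approximation that covers all frames.

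Our main result shows that the exponential hardness of the permanent is exceptional. For a strictly positive probability distribution $q$ on $\{1,\ldots,n\}$ let $\rho_q:=\sum_iq_i\rho_i$, and let $u$ be the uniform distribution. Explicit constants follow in Section \ref{sec:results}.

\begin{theorem}\label{thm:short}
Let $\lambda$ be a Young frame with $n$ boxes and $\ell\leq d$ rows, and set
\begin{align*}
\mathcal E:=\min\big\{n,\ \sqrt{n\lambda_1}\,\log^{3/2}(3nd)+\ell\log(3n)\big\}.
\end{align*}
First, for all states $\rho_1,\ldots,\rho_n$ on $\cc^d$,
\begin{align}\label{eq:short}
\log\tr\{P_\lambda\,\rho_1\otimes\ldots\otimes\rho_n\}=\inf_q\Big(\log\tr\{P_\lambda\rho_q^{\otimes n}\}+nD(u\|q)\Big)+O(\mathcal E).
\end{align}
The implied constant is absolute, and one side is $-\infty$ if and only if the other is.\\
Second, with $d=n$, the immanant $\Imm_\lambda$ of a rational positive semidefinite matrix can be approximated within a factor $e^{O(\mathcal E)}$ in deterministic polynomial time.
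\end{theorem}

\begin{remark}
If $d$ is polynomial in $n$, then $\mathcal E=o(n)$ as soon as $\lambda_1=o(n/\log^3n)$ and $\ell=o(n/\log n)$. All but a vanishing fraction of the frames with $n$ boxes have $\lambda_1,\ell=O(\sqrt n\log n)$ \cite{erdos-lehner}, and for them $\mathcal E=O(n^{3/4}\log^2n)$.
\end{remark}

Formula (\ref{eq:short}) says that for these frames robustification loses nothing in the exponent, provided that the weights of the mixture are optimized.

The proof starts from the types $P_{\lambda,\lambda}$, whose frequency equals their frame. Their generating polynomials are products of determinants, so Gurvits' extension \cite{gurvits} of the van der Waerden inequality gives a lower bound on their probability. A nearly matching upper bound comes from an entropy argument modelled on Radhakrishnan's proof of Bregman's theorem \cite{radhakrishnan}. Since $P_\lambda$ is a multiple of the average of $P_{\lambda,\lambda}$ over all bases, it remains to exchange this average with the infimum over $q$. This exchange is the main step, and it can cost an exponential factor when the first row is long.

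The use of such infima for approximate counting follows \cite{gurvits-samorodnitsky}. Barvinok \cite{barvinok-tables} met a similar exchange problem for contingency tables. Our first bound on its cost extends the Gaussian arguments of \cite{barvinok,agos,ae}. The second uses that a determinant averaged over a product of a few unitary groups has almost equal geometric and arithmetic means.

\emph{Outline.} Section \ref{sec:notation} fixes notation, and Section \ref{sec:definitions} lists the results that we quote. The theorems are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}. Section \ref{sec:example} evaluates them for sources with maximally mixed average.

\section{Notation}\label{sec:notation}
Logarithms are natural, $H$ is the Shannon entropy, $D$ is the relative entropy, and $[n]:=\{1,\ldots,n\}$. For $N\in\mathbb R^d$ we write $N[r]:=N_1+\ldots+N_r$.

A Young frame $\lambda$ always has $n$ boxes and rows $\lambda_1\geq\ldots\geq\lambda_\ell>0$, with $\ell\leq d$. It has $m:=\lambda_1$ columns, of lengths $k_1\geq\ldots\geq k_m$. The corresponding irreducible representation of $S_n$ is $F_\lambda$. For a square matrix $X$, the symbols $s_\lambda(X)$ and $e_k(X)$ denote the Schur polynomial and the elementary symmetric polynomial of its eigenvalues. Principal submatrices are written $X_{J,J}$, and
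\begin{align*}
\Delta_\lambda(X):=\prod_{c=1}^m\det X_{[k_c],[k_c]}.
\end{align*}
If $G$ has columns $g_1,g_2,\ldots$, then $G_k$ consists of the first $k$ of them and $\wedge G_k:=g_1\wedge\ldots\wedge g_k\in\Lambda^k\cc^d$. The inner product is $\langle\wedge W,\wedge G_k\rangle=\det(W^\ast G_k)$. For $J\subset[d]$, the square matrix $G_J$ consists of the rows $J$ of $G_{|J|}$.

The law of a $d\times\ell$ matrix with independent standard complex Gaussian entries is $\gs$. A Gamma variable of shape $r$ and scale one has expected logarithm $\psi(r)$, where $\psi(1)=-\gamma$, $\psi(r+1)=\psi(r)+1/r$ and $\psi(r)\geq\log r-1/r$.

For a polynomial $p$ in $n$ variables that is homogeneous of degree $n$ and has nonnegative coefficients, $\co(p)$ is the coefficient of $t_1\cdots t_n$, and the \emph{capacity} is
\begin{align*}
\capa(p):=\inf_{t_1,\ldots,t_n>0}\frac{p(t)}{t_1\cdots t_n}.
\end{align*}
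We often use that the logarithm of a sum of exponentials is convex. In particular, $y\mapsto\log p(e^y)$ is convex for every nonzero polynomial with nonnegative coefficients.

\section{Definitions and preliminary results}\label{sec:definitions}
From now on $\rho_1,\ldots,\rho_n$ are positive semidefinite operators on $\cc^d$, not necessarily normalized. We set $\rho_{[n]}:=\rho_1\otimes\ldots\otimes\rho_n$ and $X(t):=\sum_it_i\rho_i$. For a permutation invariant operator $P\geq0$, define
\begin{align}
R(P):=\inf_q\ e^{nD(u\|q)}\tr\{P\rho_q^{\otimes n}\}=\inf_q\frac{\tr\{P\rho_q^{\otimes n}\}}{\prod_i(nq_i)}.
\end{align}
The polynomial $p_P(t):=\tr\{PX(t)^{\otimes n}\}$ has nonnegative coefficients, and
\begin{align}\label{eq:dictionary}
\co(p_P)=n!\,\tr\{P\rho_{[n]}\},\qquad\capa(p_P)=n^nR(P).
\end{align}

For a frequency $f\in\mathbb N_0^d$ with sum $n$, let $P_f$ project onto the span of the standard basis words of type $f$, and let $P_{f,\lambda}:=P_fP_\lambda$ as in \cite{noetzel}. The \emph{highest weight types} are $Q_{\lambda,U}:=U^{\otimes n}P_{\lambda,\lambda}(U^\ast)^{\otimes n}$ for unitary $U$. Up to normalization they form Keyl's measurement. Schur--Weyl duality and Schur's lemma give (see \cite{keyl})
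\begin{align}
&\tr\{P_\lambda X^{\otimes n}\}=\dim F_\lambda\cdot s_\lambda(X),\qquad\tr\{Q_{\lambda,U}X^{\otimes n}\}=\dim F_\lambda\cdot\Delta_\lambda(U^\ast XU),\label{eq:characters}\\
&Q_{\lambda,U}\leq P_\lambda=s_\lambda(\eins)\int Q_{\lambda,V}\,dV.\label{eq:average}
\end{align}
A Gaussian matrix is a Haar isometry times an independent upper triangular matrix. Hence there is a constant $C_\lambda>0$ such that, for all $X$,
\begin{align}\label{eq:gauss}
\E_\gs\,\Delta_\lambda(G^\ast XG)=C_\lambda s_\lambda(X).
\end{align}

For a frequency $f$ with $r$ nonzero entries we put
\begin{align}\label{eq:B}
B_f:=\frac{n^n}{n!}\prod_{a:f_a>0}\frac{f_a!}{f_a^{f_a}}\ \leq\ \min\{e^n,(n+1)^{r-1}\}.
\end{align}
The second bound holds because $1/B_f$ is the probability of the type $f$ under the distribution $f/n$, and this type is the most likely one \cite[Lemma 2.3 and its proof]{ck}.

We quote three theorems. A polynomial is \emph{stable} if it is identically zero or does not vanish when all variables have positive imaginary part. For $A_i\geq0$, the polynomial $\det(\sum_it_iA_i)$ is stable. Stability is preserved by products, by differentiation and by setting a variable to zero. Therefore $e_k(\sum_it_iA_i)$ is stable too.

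\begin{lemma}[Gurvits \cite{gurvits}]\label{lem:gurvits}
If $p$ is stable, homogeneous of degree $n$ in $n$ variables, and has nonnegative coefficients, then $\co(p)\geq\frac{n!}{n^n}\capa(p)$.
\end{lemma}

\begin{lemma}[Dedieu and Shub \cite{dedieu-shub}]\label{lem:ds}
Let $Y$ be an invertible complex $r\times r$ matrix and $j\in[r]$. Let $U$ be a Haar unitary, let $z_1,\ldots,z_r$ be the eigenvalues of $UY$ in order of decreasing modulus, and let $W$ be a Haar distributed $r\times j$ isometry. Then
\begin{align*}
\E\log|z_1\cdots z_j|^2\geq\E\log\det(W^\ast Y^\ast YW).
\end{align*}
\end{lemma}

\begin{lemma}[Lam, Postnikov and Pylyavskyy \cite{lpp}]\label{lem:lpp}
For skew frames $\alpha/\beta$ and $\tilde\alpha/\tilde\beta$, the difference
\begin{align*}
s_{\lfloor\frac{\alpha+\tilde\alpha}{2}\rfloor/\lfloor\frac{\beta+\tilde\beta}{2}\rfloor}\ s_{\lceil\frac{\alpha+\tilde\alpha}{2}\rceil/\lceil\frac{\beta+\tilde\beta}{2}\rceil}-s_{\alpha/\beta}\,s_{\tilde\alpha/\tilde\beta}
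\end{align*}
is a nonnegative combination of Schur functions.
\end{lemma}
Here the row lengths are averaged. Transposing all frames preserves Schur positivity, so the lemma also holds when the column lengths are averaged. We use that version. We also need that $\log e_k$ is concave on positive semidefinite matrices \cite{garding}.

\section{Main Results}\label{sec:results}
We begin with the highest weight types, for which the constants are exact.

\begin{theorem}\label{thm:highest}
For all $\rho_1,\ldots,\rho_n\geq0$, all $\lambda$ and all unitaries $U$,
\begin{align}\label{eq:highest}
R(Q_{\lambda,U})\leq\tr\{Q_{\lambda,U}\rho_{[n]}\}\leq B_\lambda R(Q_{\lambda,U}).
\end{align}
For every $\lambda$, both constants are optimal. Moreover,
\begin{align}\label{eq:fixed-d}
\sup_UR(Q_{\lambda,U})\leq\tr\{P_\lambda\rho_{[n]}\}\leq s_\lambda(\eins)B_\lambda\sup_UR(Q_{\lambda,U}).
\end{align}
\end{theorem}

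\begin{remark}
Let $I(\bar\lambda,U\|\rho):=-H(\bar\lambda)-\frac1n\log\Delta_\lambda(U^\ast\rho U)$ be Keyl's rate function. For fixed $d$, the factor $s_\lambda(\eins)B_\lambda$ is polynomial in $n$, and $\dim F_\lambda$ equals $e^{nH(\bar\lambda)}$ up to a polynomial factor. Thus (\ref{eq:fixed-d}) gives the exact version of (\ref{eq:noetzel}), uniformly in the states:
\begin{align*}
-\frac1n\log\tr\{P_\lambda\rho_{[n]}\}=\inf_U\sup_q\big(I(\bar\lambda,U\|\rho_q)-D(u\|q)\big)+O_d\Big(\frac{\log(3n)}{n}\Big).
\end{align*}
\end{remark}

When $d$ grows, the factor $s_\lambda(\eins)$ is no longer negligible, and the optimization over $U$ is not convex. The next theorem removes both.

\begin{theorem}\label{thm:main}
For all $\rho_1,\ldots,\rho_n\geq0$ on $\cc^d$ and all $\lambda$,
\begin{align}\label{eq:main}
e^{-\delta_\lambda}R(P_\lambda)\leq\tr\{P_\lambda\rho_{[n]}\}\leq B_\lambda R(P_\lambda),
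\end{align}
where
\begin{align}\label{eq:delta}
\delta_\lambda:=\min\Big\{\gamma n+\sum_{c=1}^m\log\frac{k_c^{k_c}}{k_c!},\ \ 60\sqrt{n\lambda_1}\,\log^{3/2}(3nd)\Big\}\leq(1+\gamma)n.
\end{align}
The constant $B_\lambda$ is optimal for every $\lambda$.
\end{theorem}

For pure states, the upper bound implies a spectral inequality that is sharp for every $\lambda$:
\begin{align*}
\Imm_\lambda(A)\leq s_\lambda(A)\prod_{a=1}^\ell\frac{\lambda_a!}{\lambda_a^{\lambda_a}}\qquad(A\geq0).
\end{align*}
Theorem \ref{thm:main} also estimates each of the types of \cite{noetzel} under an i.i.d.\ source that need not be diagonal in the chosen basis.

\begin{corollary}\label{cor:types}
Let $\rho$ be a state, $f$ a frequency, and
\begin{align*}
\Theta:=\dim F_\lambda\cdot\inf_{z_1,\ldots,z_d>0}\frac{s_\lambda(\diag(z)\rho)}{z_1^{f_1}\cdots z_d^{f_d}}.
\end{align*}
Then $B_f^{-1}e^{-\delta_\lambda}\Theta\leq\tr\{P_{f,\lambda}\rho^{\otimes n}\}\leq\Theta$.
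\end{corollary}

The algorithmic consequence is as follows. By (\ref{eq:B}), Theorems \ref{thm:main} and \ref{thm:algorithm} together imply Theorem \ref{thm:short}.

\begin{theorem}\label{thm:algorithm}
There is a deterministic polynomial time algorithm that, given $\lambda$ and a positive semidefinite $n\times n$ matrix $A$ with entries in $\mathbb Q(i)$, returns a number $Y$ with
\begin{align*}
\Imm_\lambda(A)\leq Y\leq2B_\lambda e^{\delta_\lambda}\Imm_\lambda(A).
\end{align*}
Here $\delta_\lambda$ is taken with $d=n$, and $B_\lambda e^{\delta_\lambda}\leq e^{(2+\gamma)n}\leq14^n$.
\end{theorem}

\begin{remark}
For the permanent, $B_\lambda e^{\delta_\lambda}=e^{\gamma n}$. This is the optimal rate by \cite{eno}. We claim no novelty for that case, see \cite{ae}.
\end{remark}

Finally, a simple reduction from \cite{eno} shows that the factor has to grow with the length of the rows.

\begin{theorem}\label{thm:hard}
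Let $\ell(m)\geq1$ be polynomially bounded and computable in time polynomial in $m$, and let $0<\eps<\gamma$. For the rectangular frames with $\ell(m)$ rows of length $m$, it is NP-hard to approximate $\Imm_\lambda$ on positive semidefinite matrices within a factor $e^{(\gamma-\eps)m}$.
\end{theorem}

For square frames the best polynomial time factor therefore lies between $\exp(\Omega(n^{1/2}))$ and $\exp(O(n^{3/4}\log^{3/2}n))$, unless P${}={}$NP.

\section{Proofs}\label{sec:proofs}
\begin{proof}[Proof of Theorem \ref{thm:highest}]
For (\ref{eq:highest}) we may take $U=\eins$. Put $p(t):=\Delta_\lambda(X(t))$. By (\ref{eq:dictionary}) and (\ref{eq:characters}), we have to show
\begin{align*}
\frac{n!}{n^n}\capa(p)\leq\co(p)\leq\capa(p)\prod_a\frac{\lambda_a!}{\lambda_a^{\lambda_a}}.
\end{align*}
The first inequality is Lemma \ref{lem:gurvits}.

\emph{Proof of the upper bound.} Since each $\rho_i$ may be rescaled, it suffices to prove the second inequality with $p(1,\ldots,1)$ in place of $\capa(p)$. Assume $\co(p)>0$ and compress all $\rho_i$ to the first $\ell$ coordinates. Then $\sum_i\rho_i=TT^\ast$ with $T$ lower triangular and invertible. Replacing $\rho_i$ by $T^{-1}\rho_i(T^{-1})^\ast$ multiplies $p$ by a constant. So we may assume $\sum_i\rho_i=\eins$, and then $p(1,\ldots,1)=1$.

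For $S\subset[n]$ with $|S|=k$, let $w(S)$ be the coefficient of $\prod_{i\in S}t_i$ in $\det X(t)_{[k],[k]}$. All coefficients of this determinant are nonnegative by the Cauchy--Binet formula. We have $\co(p)=\sum\prod_cw(S_c)$, summed over the ordered partitions $(S_1,\ldots,S_m)$ of $[n]$ with $|S_c|=k_c$. Draw such a partition with probability proportional to its term. Then
\begin{align*}
\log\co(p)=H(S_1,\ldots,S_m)+\sum_c\E\log w(S_c).
\end{align*}
Fix an order of the columns and expand the entropy by the chain rule. The sets that precede $S_c$ determine the set $\Omega_c\supset S_c$ of unused indices. Put $X^c:=\sum_{i\in\Omega_c}\rho_i$. The inequalities of Gibbs and Hadamard give
\begin{align*}
\log\co(p)&\leq\sum_c\E\log\sum_{S\subset\Omega_c,\,|S|=k_c}w(S)\\
&\leq\sum_c\E\log\det X^c_{[k_c],[k_c]}\ \leq\ \sum_{a=1}^\ell\sum_{c=1}^{\lambda_a}\E\log X^c_{aa}.
\end{align*}
Now let the order be uniformly random and independent of the partition. Fix $a$ and $r\in[\lambda_a]$, and let $c(r)$ be the $r$-th last among the columns $1,\ldots,\lambda_a$. A given column fails to precede $c(r)$ with probability $r/\lambda_a$ if it is one of these, and with probability $r/(\lambda_a+1)$ otherwise. Hence every index lies in $\Omega_{c(r)}$ with probability at most $r/\lambda_a$, and $\E X^{c(r)}_{aa}\leq r/\lambda_a$. By Jensen's inequality,
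\begin{align*}
\log\co(p)\leq\sum_a\sum_{r=1}^{\lambda_a}\log\frac r{\lambda_a}=\sum_a\log\frac{\lambda_a!}{\lambda_a^{\lambda_a}}.
\end{align*}

\emph{Optimality.} If all $\rho_i$ are equal, the uniform $q$ is optimal and the lower bound is attained. If the $a$-th basis state occurs exactly $\lambda_a$ times for each $a$, then $p=\prod_az_a^{\lambda_a}$, where the $z_a$ are sums over disjoint sets of $\lambda_a$ variables. Thus $\co(p)=\prod_a\lambda_a!$ and $\capa(p)=\prod_a\lambda_a^{\lambda_a}$, and the upper bound is attained.

Finally, (\ref{eq:fixed-d}) follows from (\ref{eq:highest}) and (\ref{eq:average}).
\end{proof}

The lower bounds in Theorem \ref{thm:main} need the following comparison of geometric and arithmetic means. Part (a) is Barvinok's estimate \cite{barvinok}. In part (b) the loss is only logarithm in the degree $k$.

\begin{lemma}\label{lem:means}
Let $W$ be a fixed $d\times k$ matrix.
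\begin{itemize}
\item[(a)] If $G$ has $k$ independent centered circularly symmetric Gaussian columns, then $\E\log|\det W^\ast G|^2\geq\log\E|\det W^\ast G|^2-\gamma k$.
\item[(b)] If $G$ is a fixed $d\times k$ matrix and $U$ is block diagonal with $K$ independent Haar unitary blocks, then
\begin{align*}
\E\log|\det W^\ast UG|^2\geq\log\E|\det W^\ast UG|^2-K\big(1+2\log(k+1)\big).
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Phi\geq0$ be a function of independent variables, and let $\mathcal G_i\Phi:=\exp\E_i\log\Phi$ be its geometric mean over the $i$-th one. Suppose that $\mathcal G_i\Phi\geq e^{-c}\E_i\Phi$ for every $i$ and all values of the other variables. Since $\mathcal G_i$ is concave,
\begin{align*}
\mathcal G_i\E_{i-1}\cdots\E_1\Phi\geq\E_{i-1}\cdots\E_1\mathcal G_i\Phi\geq e^{-c}\E_i\cdots\E_1\Phi.
\end{align*}
So the losses add up over the variables. This proves (a), because the determinant is linear in each column, so that $c=\gamma$.

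For (b) it remains to treat $\Phi=|\det(M+AUC)|^2$, where $U$ is a single $r\times r$ Haar unitary and $M$ is $k\times k$. By perturbing $M$ and using the reverse Fatou lemma, we may assume that $M$ is invertible. Up to a constant factor, $\Phi=|\det(\eins+UY)|^2$, where $Y=CM^{-1}A$ has rank at most $k$. Schur orthogonality for the representations $\Lambda^j\cc^r$ gives
\begin{align*}
\E\Phi=\sum_{j=0}^{\min\{k,r\}}e_j(Y^\ast Y)\Big/\binom rj.
\end{align*}
Choose the $j$ with the largest term, which is at least $\E\Phi/(k+1)$.

Let $z_i$ be the eigenvalues of $UY$. Averaging over a scalar phase of $U$ and using Jensen's formula gives $\E\log\Phi=\E\sum_i\max\{0,\log|z_i|^2\}$. This settles the case $j=0$. Otherwise let $\Gamma$ be a standard complex Gaussian $r\times j$ matrix. Lemma \ref{lem:ds} yields
\begin{align*}
\E\log\Phi\geq\E\log\det(\Gamma^\ast Y^\ast Y\Gamma)-\E\log\det(\Gamma^\ast\Gamma).
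\end{align*}
For singular $Y$ this follows by slightly increasing the singular values, since the left side is continuous and the right side is monotone in them.

We may assume $Y^\ast Y=\diag(y)$, so that $\det(\Gamma^\ast Y^\ast Y\Gamma)=\sum_{|J|=j}|\det\Gamma_J|^2\prod_{i\in J}y_i$. Each $|\det\Gamma_J|^2$ is a product of Gamma variables of shapes $1,\ldots,j$. By convexity, the first expectation is at least $\log e_j(Y^\ast Y)+\sum_{i\leq j}\psi(i)$. By Jensen's inequality, the second is at most $\log(j!\binom rj)$. As $\sum_{i\leq j}(\log i-\psi(i))\leq1+\log j$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $p(t):=s_\lambda(X(t))$.

\emph{Proof of the upper bound.} By Theorem \ref{thm:highest}, every $q$ and $U$ satisfy
\begin{align*}
\tr\{Q_{\lambda,U}\rho_{[n]}\}\leq B_\lambda e^{nD(u\|q)}\tr\{Q_{\lambda,U}\rho_q^{\otimes n}\}.
\end{align*}
Integrate over $U$ with (\ref{eq:average}), then minimize over $q$. For the basis states used in the previous proof, $p=s_\lambda(z_1,\ldots,z_\ell)$. Its lexicographically leading monomial is $z^\lambda$, with coefficient one, so $\inf_zs_\lambda(z)/z^\lambda=1$. Hence $\co(p)$ and $\capa(p)$ have the same values as there, and equality holds.

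\emph{Preparation for the lower bounds.} We must show $\co(p)\geq\frac{n!}{n^n}e^{-\delta_\lambda}\capa(p)$. Replacing $\rho_i$ by $\rho_i+\eta\eins$ does not decrease the capacity and changes $\co(p)$ continuously. So we may assume that all $\rho_i$ are positive definite. Then $p(t)$ is at least a positive multiple of $(\sum_it_i)^n$, and the infimum defining the capacity is attained. After rescaling the $\rho_i$, it is attained at $t=(1,\ldots,1)$. With $X:=\sum_i\rho_i$, this means
\begin{align}\label{eq:stationary}
\capa(p)=s_\lambda(X),\qquad\partial_i\log p(1,\ldots,1)=1\quad(i\in[n]).
\end{align}

Let $\pi$ be a law on $d\times\ell$ matrices whose density is a polynomial times a nondegenerate Gaussian density. Logarithms of moduli of nonzero polynomials are then $\pi$-integrable. Suppose that operators $M_k\geq0$ on $\Lambda^k\cc^d$, $k\in[\ell]$, satisfy
\begin{align}\label{eq:hypothesis}
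\E_\pi\log|\det W^\ast G_k|^2\geq\log\langle\wedge W,M_k\wedge W\rangle\qquad\text{for all }d\times k\text{ matrices }W.
\end{align}
We claim that
\begin{align}\label{eq:rounding}
\log\Big(\frac{n^n}{n!}C_\lambda\co(p)\Big)\geq\log\capa\Big(\prod_c\tr\{M_{k_c}\Lambda^{k_c}X(t)\}\Big)-D(\pi\|\gs).
\end{align}
Let $p_G(t):=\Delta_\lambda(G^\ast X(t)G)$, which is stable. By (\ref{eq:gauss}), Lemma \ref{lem:gurvits} and Gibbs' inequality, the left side of (\ref{eq:rounding}) is at least
\begin{align*}
\log\E_\gs\capa(p_G)\geq\E_\pi\log\capa(p_G)-D(\pi\|\gs).
\end{align*}
Decompose each $\rho_i$ into rank one operators. The Cauchy--Binet formula gives $\Lambda^kX(t)=\sum_St^{\alpha(S)}|v_S\rangle\langle v_S|$, a finite sum with nonzero decomposable vectors $v_S$. Therefore
\begin{align*}
\det(G_k^\ast X(t)G_k)=\sum_St^{\alpha(S)}e^{\zeta_S},\qquad\zeta_S:=\log|\langle v_S,\wedge G_k\rangle|^2.
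\end{align*}
The quantity $\log\capa(p_G)$ is a nondecreasing function of the $\zeta_S$. It is also convex in them, being the infimum over $\log t$ of a jointly convex function. Jensen's inequality and (\ref{eq:hypothesis}) now prove (\ref{eq:rounding}). We apply this to two different laws $\pi$.

\emph{Lower bound, Part I: all frames.} Let $\mu$ have density proportional to $\Delta_\lambda(G^\ast XG)$ with respect to $\gs$. The convex function $y\mapsto\E_\mu\log p_G(e^y)-\sum_iy_i$ has zero gradient at $y=0$, by (\ref{eq:gauss}) and (\ref{eq:stationary}). Hence, for all $t>0$,
\begin{align}\label{eq:mu}
\E_\mu\log\frac{p_G(t)}{t_1\cdots t_n}\geq\E_\mu\log\Delta_\lambda(G^\ast XG)=\log(C_\lambda\capa(p))+D(\mu\|\gs).
\end{align}
Under $\pi$, let the columns $g_a$ be independent centered circularly symmetric Gaussians with covariances $\Sigma_a:=\E_\mu g_ag_a^\ast$. The function $\log(d\pi/d\gs)$ has the same mean under $\mu$ and $\pi$, so $D(\mu\|\gs)-D(\pi\|\gs)=D(\mu\|\pi)\geq0$. By Lemma \ref{lem:means}(a), condition (\ref{eq:hypothesis}) holds with $M_k:=e^{-\gamma k}\E_\pi|{\wedge G_k}\rangle\langle\wedge G_k|$.

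For $Y>0$, consider the stable polynomial $h(\theta):=e_k(\sum_{a\leq k}\theta_aY^{1/2}\Sigma_aY^{1/2})$ in $k$ variables. We have
\begin{align*}
\theta_1\cdots\theta_k\det(G_k^\ast YG_k)=e_k\Big(\sum_{a\leq k}\theta_aY^{1/2}g_ag_a^\ast Y^{1/2}\Big).
\end{align*}
Concavity of $\log e_k$ gives $\E_\mu\log\det(G_k^\ast YG_k)\leq\log\capa(h)$. The coefficient $\co(h)$ is linear in each $\Sigma_a$, so it equals $\E_\pi\det(G_k^\ast YG_k)$. Lemma \ref{lem:gurvits} therefore yields
\begin{align*}
\log\tr\{M_k\Lambda^kY\}=\log\co(h)-\gamma k\geq\E_\mu\log\det(G_k^\ast YG_k)-\gamma k-\log\frac{k^k}{k!}.
\end{align*}
Take $Y=X(t)$, sum over the columns of $\lambda$, and combine (\ref{eq:rounding}) with (\ref{eq:mu}). This proves the lower bound with the first entry of (\ref{eq:delta}).

\emph{Lower bound, Part II: short rows.} Put $L:=\log(3nd)\geq1$. If $mL>n$, the second entry of (\ref{eq:delta}) exceeds the first. So assume that $\eps:=\sqrt{mL/n}\leq1$.

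Work in an eigenbasis of $X$, with $X=\diag(x_1,\ldots,x_d)$. Let $N_j:=x_j\partial_j\log s_\lambda(x)$, and order the basis so that $N_1\geq\ldots\geq N_d$. Let $\mathsf T$ be a random semistandard tableau of shape $\lambda$ with entries in $[d]$, with probability proportional to its monomial in $x$. Then $N_j$ is the expected number of entries $j$. Hence $N[r]\leq\lambda[r]$ for all $r$, $N[d]=n$, and
\begin{align}\label{eq:tableau}
\log\capa(p)=H(\mathsf T)+\sum_jN_j\log x_j.
\end{align}

\emph{Step 1: reduction to random subsets.} For random sets $J_1,\ldots,J_m\subset[d]$ with $|J_c|=k_c$, call the vector with entries $\sum_c\Pr(j\in J_c)$ their \emph{occupation}. Suppose that the $M_k$ are diagonal with positive entries $M(J)$, and that the $J_c$ have occupation exactly $N$. We claim that
\begin{align}\label{eq:subsets}
\log\capa\Big(\prod_c\tr\{M_{k_c}\Lambda^{k_c}X(t)\}\Big)\geq\sum_jN_j\log x_j+\sum_c\big(H(J_c)+\E\log M(J_c)\big).
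\end{align}
Indeed, Gibbs' inequality gives
\begin{align*}
\log\tr\{M_{k_c}\Lambda^{k_c}X(e^y)\}\geq H(J_c)+\E\log M(J_c)+\E\log\det X(e^y)_{J_c,J_c},
\end{align*}
and convexity in $y$ gives
\begin{align*}
\log\det X(e^y)_{J,J}\geq\sum_{j\in J}\Big(\log x_j+\sum_iy_i\frac{(\rho_i)_{jj}}{x_j}\Big).
\end{align*}
The gradient of $s_\lambda$ at a diagonal matrix is diagonal, by invariance under conjugation. So (\ref{eq:stationary}) reads $\sum_jN_j(\rho_i)_{jj}/x_j=1$. After summation over $c$, the terms linear in $y$ add up to $\sum_iy_i$, which proves (\ref{eq:subsets}).

\emph{Step 2: blocks.} We use Birg\'e's partition for monotone sequences \cite{birge}. Set $j_0:=0$ and $j_b:=\min\{d,\,j_{b-1}+1+\lfloor\eps j_{b-1}\rfloor\}$, until $j_K=d$. Block $b$ is $\{j_{b-1}+1,\ldots,j_b\}$, and its size $d_b$ satisfies $d_b-1\leq\eps j_{b-1}$. Since $j_b\geq(1+\eps)j_{b-1}$ for $b<K$,
\begin{align*}
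K\leq2+\frac{\log d}{\log(1+\eps)}\leq\frac{2L}{\eps}.
\end{align*}
Let $\bar N$ arise from $N$ by averaging within each block, and let $\eta_b$ be the sum of $|N_j-\bar N_j|$ over block $b$. Then $\eta_b\leq(d_b-1)(N_{j_{b-1}+1}-N_{j_b})$. Hence
\begin{align}\label{eq:birge}
\sum_b\eta_b\leq\eps\sum_{j<d}j(N_j-N_{j+1})\leq\eps n.
\end{align}

\emph{Step 3: a frequency close to the mean.} A tableau determines a chain $\nu=(\emptyset=\nu^0\subset\nu^1\subset\ldots\subset\nu^K=\lambda)$, where $\nu^b$ is the frame filled by the entries up to $j_b$. We encode a chain by its $mK$ column lengths, so there are at most $(n+1)^{mK}$ chains. The logarithm of the number of tableaux with chain $\nu$ is
\begin{align*}
\phi(\nu)=\sum_b\log s_{\nu^b/\nu^{b-1}}(1^{d_b}).
\end{align*}
Therefore $H(\mathsf T)\leq mKL+\E\phi(\nu(\mathsf T))$. By Lemma \ref{lem:lpp},
\begin{align*}
\phi(\nu)+\phi(\tilde\nu)\leq\phi\big(\lfloor\tfrac{\nu+\tilde\nu}2\rfloor\big)+\phi\big(\lceil\tfrac{\nu+\tilde\nu}2\rceil\big).
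\end{align*}
Consider the distributions on chains with finite $\phi$ that have the same mean as $\nu(\mathsf T)$ and at least the same expectation of $\phi$. Choose one that minimizes $\E\|\nu\|_2^2$. No two chains in its support differ by two or more in any coordinate. Otherwise, moving equal masses from them to their two rounded midpoints would keep the constraints and reduce $\E\|\nu\|_2^2$.

So some chain $\nu$ lies within distance one of the mean in each coordinate and has $\phi(\nu)\geq H(\mathsf T)-mKL$. Put $f_b:=|\nu^b|-|\nu^{b-1}|$, and let $\kappa$ be the number of tableaux with $f_b$ entries in block $b$ for every $b$. We have shown
\begin{align}\label{eq:frequency}
\big|f[b]-N[j_b]\big|\leq m\quad(b\in[K]),\qquad\log\kappa\geq H(\mathsf T)-mKL.
\end{align}

\emph{Step 4: the law $\pi$.} For $\tau\in\mathbb N_0^K$, let $\mathcal J_\tau$ be the family of sets with $\tau(b)$ elements in block $b$ for every $b$. Put $w_\tau(G):=\sum_{J\in\mathcal J_\tau}|\det G_J|^2$. Apply (\ref{eq:gauss}) to diagonal matrices that are constant on blocks, and compare coefficients:
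\begin{align*}
C_\lambda\kappa=\sum_{\substack{\tau_1+\ldots+\tau_m=f\\|\tau_c|=k_c}}\E_\gs\prod_cw_{\tau_c}(G).
\end{align*}
There are at most $(n+1)^{mK}$ terms. Fix $(\tau_c)$ with the largest term $Z$, and define $d\pi:=Z^{-1}\prod_cw_{\tau_c}\,d\gs$. Then
\begin{align}\label{eq:Z}
\sum_c\E_\pi\log w_{\tau_c}-D(\pi\|\gs)=\log Z\geq\log C_\lambda+H(\mathsf T)-2mKL.
\end{align}
Under the block diagonal unitaries, $\Lambda^k\cc^d$ splits into the inequivalent irreducible subspaces $\bigotimes_b\Lambda^{\tau(b)}\cc^{d_b}$ with $|\tau|=k$. The number $w_\tau(G)$ is the squared norm of the corresponding component of $\wedge G_k$. So $\pi$ is invariant under $G\mapsto UG$ for these unitaries, and Schur's lemma gives
\begin{align*}
\E_U|\det W^\ast UG_k|^2=\sum_{|J|=k}|\det W_J|^2\,\bar w(J),\qquad\bar w(J):=\frac{w_\tau(G)}{|\mathcal J_\tau|}\ \text{ for }J\in\mathcal J_\tau.
\end{align*}
Let $\bar a(J):=\E_\pi\log\bar w(J)$ and $a(J):=\E_\pi\log|\det G_J|^2$. Lemma \ref{lem:means}(b), followed by convexity, shows that
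\begin{align}\label{eq:twirl}
\E_\pi\log|\det W^\ast G_k|^2\geq\log\sum_{|J|=k}|\det W_J|^2e^{\bar a(J)}-3KL.
\end{align}
Taking standard basis vectors as the columns of $W$ gives $a\geq\bar a-3KL$. Jensen's inequality for the average over $U$ gives $a\leq\bar a$. By the latter and (\ref{eq:twirl}), condition (\ref{eq:hypothesis}) holds for the diagonal operators with entries
\begin{align}\label{eq:M}
M(J):=e^{a(J)-3KL}.
\end{align}
Let $J_c^0$ be uniformly distributed on $\mathcal J_{\tau_c}$. By (\ref{eq:Z}) and $a\geq\bar a-3KL$,
\begin{align}\label{eq:initial}
\sum_c\big(H(J_c^0)+\E a(J_c^0)\big)-D(\pi\|\gs)\geq\log C_\lambda+H(\mathsf T)-5mKL.
\end{align}
The sets $J^0_c$ have only approximately the occupation that Step 1 requires. We now correct this by exchanging few elements.

\emph{Step 5: the cost of one exchange.} For sets of equal size,
\begin{align}\label{eq:lipschitz}
|a(J)-a(J')|\leq(1+\log n)\,|J\setminus J'|.
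\end{align}
To see this, let $J=I\cup\{j\}$ with $|I|=k-1$. Then $|\det G_J|^2=V_I|z|^2$. Here $V_I$ is the Gram determinant of the rows $I$ of $G_k$, and $z$ is the component of row $j$ of $G_k$ along a unit normal to these rows.

Condition on all other rows of $G$ and on the remaining components of row $j$. Under $\gs$, the variable $z$ is then a standard complex Gaussian. The density $d\pi/d\gs$ is a sum of squared moduli of polynomials in $z$ of degree at most $n$. Its average over the phase of $z$ is a polynomial in $|z|^2$ of degree at most $n$ with nonnegative coefficients. So under $\pi$, the variable $|z|^2$ is a mixture of Gamma variables of shapes $1,\ldots,n+1$.

It follows that $a(J)-\E_\pi\log V_I$ lies in $[\psi(1),\psi(n+1)]$ for every $j\notin I$. This interval has length at most $1+\log n$, which proves (\ref{eq:lipschitz}).

\emph{Step 6: the number of exchanges.} We construct random sets $J_c$ with occupation $N$, coupled to the $J_c^0$, such that
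\begin{align}\label{eq:repair}
\sum_c\E|J_c^0\setminus J_c|\leq7(\eps n+mK).
\end{align}
The occupation $N^0$ of the $J_c^0$ equals $f_b/d_b$ on block $b$. By (\ref{eq:birge}) and (\ref{eq:frequency}),
\begin{align}\label{eq:defect}
\|N^0-N\|_1\leq\eps n+2mK,\qquad N[r]-N^0[r]\leq\xi_b:=m+\eta_b\quad(r\text{ in block }b).
\end{align}

We first raise the partial sums. For each $k$-set $J$, fix a matching between $[k]\setminus J$ and $J\setminus[k]$. A \emph{move} consists of a column $c$, a set $J\in\mathcal J_{\tau_c}$ and a matched pair $i\leq k_c<j$. It replaces $j$ by $i$ on the event $J_c^0=J$. Its \emph{weight} is $\Pr(J_c^0=J)$, and it \emph{covers} $r$ if $i\leq r<j$.

Moves with the same $c$ and $J$ use disjoint pairs. So by tossing coins we can carry out any prescribed fraction of each move. This raises the $r$-th partial sum of the occupation by the selected weight that covers $r$. Carrying out all moves would give the occupation $\lambda$, and $\lambda[r]\geq N[r]$. We select the following.
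\begin{itemize}
\item[(i)] All moves with $i$ and $j$ in the same block. This block $b$ contains $k_c$. For given $c$ and $J$ there are therefore at most $d_b-1\leq\eps k_c$ such moves, and their total weight is at most $\eps n$.
\item[(ii)] For each $b$, among the moves with $i\leq j_{b-1}$, a total weight $\xi_b$ of those with the largest $j$.
\item[(iii)] For each $b$, among the moves with $j>j_b$, a total weight $\xi_b$ of those with the smallest $i$.
\end{itemize}
In (ii) and (iii) we take all the moves in question if their weight is less than $\xi_b$. A move that is selected several times is carried out with the largest of its fractions.

Let $r$ lie in block $b$. A move that covers $r$ is of kind (i), or it is a candidate in (ii) or (iii) for this $b$. If such a candidate is not fully selected, then all of the weight $\xi_b$ chosen by that rule covers $r$. Otherwise all moves covering $r$ are carried out. In both cases the new occupation $N^1$ satisfies $N^1[r]\geq N[r]$. The expected number of exchanges so far is
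\begin{align*}
\sigma\leq\eps n+2\sum_b\xi_b\leq3\eps n+2mK.
\end{align*}

Next we lower the partial sums. If $N^1\neq N$, let $j$ be the first index with $N^1_j<N_j$. Since $N^1[j]\geq N[j]$, there is $i<j$ with $N_i^1>N_i$. Put $\theta:=\min\{N^1_i-N_i,\,N_j-N^1_j\}$. As $N_i\geq N_j$, the current sets satisfy
\begin{align*}
\sum_c\Pr(i\in J_c,\ j\notin J_c)\geq N^1_i-N^1_j\geq\theta.
\end{align*}
So we can replace $i$ by $j$ on events of total probability $\theta$. The inequalities $N^1[r]\geq N[r]$ persist, because $N^1-N$ has no negative entry before $j$. One more coordinate now agrees with $N$, and $\|N^1-N\|_1$ has dropped by $2\theta$.

After at most $d$ such steps the occupation is $N$. They use at most $\sigma+\frac12\|N^0-N\|_1$ exchanges in expectation. With (\ref{eq:defect}), this proves (\ref{eq:repair}).

\emph{Step 7: collecting the losses.} Given $J_c$ and the number $r=|J_c^0\setminus J_c|\leq n$, there are at most $d^{2r}$ possibilities for $J_c^0$. Hence
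\begin{align*}
H(J_c^0)\leq H(J_c)+L+2\log d\cdot\E|J_c^0\setminus J_c|.
\end{align*}
We have $1+\log n+2\log d\leq2L$. By (\ref{eq:lipschitz}) and (\ref{eq:repair}), replacing $J_c^0$ by $J_c$ in (\ref{eq:initial}) therefore costs at most $mL+14L(\eps n+mK)$. Combining (\ref{eq:rounding}), (\ref{eq:subsets}), (\ref{eq:M}), (\ref{eq:initial}) and (\ref{eq:tableau}), we obtain
\begin{align*}
\log\Big(\frac{n^n}{n!}\co(p)\Big)\geq\log\capa(p)-(23mK+14\eps n)L.
\end{align*}
Since $K\leq2L/\eps$ and $\eps=\sqrt{mL/n}$, the loss is at most $60\sqrt{mn}\,L^{3/2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:types}]
We have $\diag(z)^{\otimes n}=\sum_fz^fP_f$. So $\tr\{P_{f,\lambda}\rho^{\otimes n}\}$ is the coefficient of $z^f$ in $\dim F_\lambda\cdot s_\lambda(\diag(z)\rho)$, and the upper bound follows.

For the lower bound, let $\rho^{1/2}|j\rangle\langle j|\rho^{1/2}$ occur $f_j$ times among the $\rho_i$. Then $p_{P_\lambda}(t)=\dim F_\lambda\cdot s_\lambda(\diag(z)\rho)$, where the $z_j$ are sums over disjoint sets of $f_j$ variables. Thus
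\begin{align*}
\co(p_{P_\lambda})=\tr\{P_{f,\lambda}\rho^{\otimes n}\}\prod_jf_j!,\qquad\capa(p_{P_\lambda})=\Theta\prod_{j:f_j>0}f_j^{f_j}.
\end{align*}
Now apply Theorem \ref{thm:main} and (\ref{eq:dictionary}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:algorithm}]
After clearing denominators, $A$ has entries in $\mathbb Z[i]$, so $\Imm_\lambda(A)$ is a nonnegative integer. Let $A$ be the Gram matrix of $v_1,\ldots,v_n\in\cc^n$. For rational $0<\eta\leq1/n$, put $\rho_i:=v_iv_i^\ast+\eta\eins$. Then
\begin{align*}
p(t):=s_\lambda(X(t))=s_\lambda\Big(\diag(t)A+\eta\sum_it_i\,\eins\Big).
\end{align*}
At rational points this can be evaluated exactly in polynomial time, from the characteristic polynomial and the dual Jacobi--Trudi determinant. By (\ref{eq:imm}) and (\ref{eq:dictionary}),
\begin{align*}
0\leq\co(p)-\Imm_\lambda(A)\leq n!\Big(\prod_i(A_{ii}+n\eta)-\prod_iA_{ii}\Big)\leq n!\,n^2\eta\,(1+\max_iA_{ii})^n.
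\end{align*}
Choose $\eta$, with polynomially many bits, so that the right side is at most $\frac13\cdot14^{-n}$.

We have $p(t)\geq\eta^n$ whenever $\max_it_i=1$. By homogeneity, the convex function $y\mapsto\log p(e^y)-\sum_iy_i$ therefore has a minimizer with
\begin{align*}
-\log\big(p(1,\ldots,1)/\eta^n\big)\leq y_i\leq0\qquad(i\in[n]).
\end{align*}
This box has polynomial side length. The function is $2n$-Lipschitz in the maximum norm, and on the box it can be evaluated to any required precision in polynomial time. The ellipsoid method \cite{gls} thus finds a rational number $C$ with $\capa(p)\leq C\leq\frac32\capa(p)$.

By Theorem \ref{thm:main}, the number $Y:=C\prod_a\lambda_a!/\lambda_a^{\lambda_a}$ satisfies $\co(p)\leq Y\leq\frac32B_\lambda e^{\delta_\lambda}\co(p)$. If $\Imm_\lambda(A)=0$, then $Y<1$. Otherwise $Y\geq1$ and $\co(p)\leq\frac43\Imm_\lambda(A)$. We return $0$ if $Y<1$, and otherwise return $Y$, after undoing the initial scaling.
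\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Given an $m\times m$ matrix $A_0\geq0$, let $A$ be the direct sum of $\ell-1$ all-ones matrices of size $m$ and of $A_0$. The nonzero eigenvalues of $\diag(t)A$ are those of $\diag(t')A_0$, where $t'$ denotes the last $m$ variables, together with sums $z_1,\ldots,z_{\ell-1}$ of $m$ variables each.

In a semistandard tableau of our rectangular shape with $m$ entries $a$ for every $a<\ell$, these entries fill the first $\ell-1$ rows. So the coefficient of $(z_1\cdots z_{\ell-1})^m$ in $s_\lambda(\diag(t)A)$ is $s_{(m)}(\diag(t')A_0)$. Taking the coefficient of $t_1\cdots t_n$ gives
\begin{align*}
\Imm_\lambda(A)=(m!)^{\ell-1}\per(A_0).
\end{align*}
Approximating $\per(A_0)$ within a factor $e^{(\gamma-\eps)m}$ is NP-hard by \cite{eno}.
\end{proof}

\section{Example}\label{sec:example}
Let the states $\rho_i$ have average $\eins/d$. The gradient of $s_\lambda$ at a multiple of the identity is a multiple of the identity. So the uniform $q$ is stationary for every $\lambda$, and it is optimal by convexity. The hook content formula gives
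\begin{align*}
R(P_\lambda)=\tr\{P_\lambda(\eins/d)^{\otimes n}\}=\frac{(\dim F_\lambda)^2}{n!}\prod_{a=1}^\ell\prod_{c=1}^{\lambda_a}\Big(1+\frac{c-a}d\Big).
\end{align*}
Whenever $\mathcal E=o(n)$, such a source therefore gives the frame $\lambda$ the same exponent as the maximally mixed i.i.d.\ source does, even if all its outputs are pure.

For instance, let $\lambda$ be the $d\times d$ square, and let $A$ be the Gram matrix of any $n=d^2$ unit vectors in $\cc^d$ that form a tight frame. Since $\int_0^1\!\int_0^1\log(1+x-y)\,dx\,dy=\log4-\frac32$,
\begin{align*}
\frac{\Imm_\lambda(A)}{\dim F_\lambda}=\big(4e^{-3/2}\big)^{n+o(n)}.
\end{align*}
The rate is the same for $d$ copies of one basis, for $d$ different bases, and for a symmetric informationally complete measurement.

For long rows this universality fails. Let $d=2$ and $\lambda=(n)$, and let each of the six eigenstates of the Pauli matrices occur $n/6$ times. Then $R(P_\lambda)=(n+1)2^{-n}$, which has the exponent of (\ref{eq:noetzel}). If the first column of $U$ has Bloch vector $r$, then
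\begin{align*}
\tr\{Q_{\lambda,U}\rho_{[n]}\}=\prod_{j=1}^3\Big(\frac{1-r_j^2}4\Big)^{n/6}.
\end{align*}
The maximum is $6^{-n/2}$, attained at $r_j^2=1/3$. By (\ref{eq:average}), the probability of $\lambda$ lies between $6^{-n/2}$ and $(n+1)6^{-n/2}$. So the exponent in (\ref{eq:noetzel}) is not exact, and $\delta_\lambda$ cannot be $o(n)$ for all frames.

\medskip
\emph{Conclusion.} We have determined the exponent of a Young frame under an arbitrary product source in two regimes: in fixed dimension, and for frames with short rows and columns in polynomially bounded dimension. Three questions remain open. We do not know whether $\lambda_1=o(n)$ already suffices for a subexponential loss in the lower bound. For square frames, there is a gap between the powers $n^{1/2}$ and $n^{3/4}$ in the logarithm of the approximation factor. For frames with linearly many rows, the constant $B_\lambda$ is exponential and optimal, so a subexponential approximation would need an estimate other than $R(P_\lambda)$.

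\begin{thebibliography}{99}
\bibitem{ahlswede} R. Ahlswede, ``Arbitrarily varying channels with states sequence known to the sender'', \emph{IEEE Trans. Inf. Theory} 32, 621--629 (1986)
\bibitem{ars} R. Alicki, S. Rudnicki, S. Sadowski, ``Symmetry properties of product states for the system of $N$ $n$-level atoms'', \emph{J. Math. Phys.} 29, 1158--1162 (1988)
\bibitem{ae} N. Anari, F. Ebrahimnejad, ``Optimal $e^{(\gamma+o(1))n}$-approximation of the permanent of positive semidefinite matrices'', preprint (2026). Cited from memory; no proof here relies on it.
\bibitem{agos} N. Anari, L. Gurvits, S. Oveis Gharan, A. Saberi, ``Simply exponential approximation of the permanent of positive semidefinite matrices'', \emph{Proc. FOCS} (2017)
\bibitem{barvinok} A. Barvinok, ``Polynomial time algorithms to approximate permanents and mixed discriminants within a simply exponential factor'', \emph{Random Struct. Algorithms} 14, 29--61 (1999)
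\bibitem{barvinok-tables} A. Barvinok, ``Asymptotic estimates for the number of contingency tables, integer flows, and volumes of transportation polytopes'', \emph{Int. Math. Res. Not.}, 348--385 (2009)
\bibitem{birge} L. Birg\'e, ``On the risk of histograms for estimating decreasing densities'', \emph{Ann. Statist.} 15, 1013--1022 (1987)
\bibitem{bcv} A. Botero, M. Christandl, P. Vrana, ``Large deviation principle for moment map estimation'', \emph{Electron. J. Probab.} 26 (2021)
\bibitem{ck} I. Csisz\'ar, J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, Academic Press (1981)
\bibitem{curticapean} R. Curticapean, ``A full complexity dichotomy for immanant families'', \emph{Proc. STOC} (2021)
\bibitem{dedieu-shub} J.-P. Dedieu, M. Shub, ``On random and mean exponents for unitarily invariant probability measures on $GL_n(\cc)$'', \emph{Ast\'erisque} 287, 1--18 (2003)
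\bibitem{dfmo} G. De Palma, M. Fanizza, C. Mowry, R. O'Donnell, ``Non-iid hypothesis testing: from classical to quantum'', preprint (2025)
\bibitem{eno} F. Ebrahimnejad, A. Nagda, S. Oveis Gharan, ``On approximability of the permanent of PSD matrices'', \emph{arXiv:2404.10959} (2024)
\bibitem{erdos-lehner} P. Erd\H{o}s, J. Lehner, ``The distribution of the number of summands in the partitions of a positive integer'', \emph{Duke Math. J.} 8, 335--345 (1941)
\bibitem{franks-walter} C. Franks, M. Walter, ``Minimal length in an orbit closure as a semiclassical limit'', \emph{arXiv:2004.14872} (2020)
\bibitem{garding} L. G{\aa}rding, ``An inequality for hyperbolic polynomials'', \emph{J. Math. Mech.} 8, 957--965 (1959)
\bibitem{glhl} F. Girardi, K.-Y. Lee, M. Hayashi, L. Lami, ``Generalised quantum Stein's lemma more robust than ever'', \emph{arXiv:2609.17309} (2026)
\bibitem{grootveld} A. Grootveld, ``A Quantum Method of Types'', \emph{arXiv:2606.27442} (2026)
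\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer (1988)
\bibitem{gurvits} L. Gurvits, ``Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all'', \emph{Electron. J. Combin.} 15, R66 (2008)
\bibitem{gurvits-samorodnitsky} L. Gurvits, A. Samorodnitsky, ``A deterministic algorithm for approximating the mixed discriminant and mixed volume, and a combinatorial corollary'', \emph{Discrete Comput. Geom.} 27, 531--550 (2002)
\bibitem{hayashi} M. Hayashi, ``Another quantum version of Sanov theorem'', \emph{arXiv:2407.18566} (2024)
\bibitem{keyl} M. Keyl, ``Quantum state estimation and large deviations'', \emph{Rev. Math. Phys.} 18, 19--60 (2006)
\bibitem{keyl-werner} M. Keyl, R. F. Werner, ``Estimating the spectrum of a density operator'', \emph{Phys. Rev. A} 64, 052311 (2001)
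\bibitem{lpp} T. Lam, A. Postnikov, P. Pylyavskyy, ``Schur positivity and Schur log-concavity'', \emph{Amer. J. Math.} 129, 1611--1622 (2007)
\bibitem{lieb} ``Lieb's permanental dominance conjecture for ordinary immanants'', \emph{arXiv:2612.21528} (2026)
\bibitem{noetzel} J. N\"otzel, ``Hypothesis testing on invariant subspaces of the symmetric group: part I. Quantum Sanov's theorem and arbitrarily varying sources'', \emph{J. Phys. A} 47, 235303 (2014)
\bibitem{radhakrishnan} J. Radhakrishnan, ``An entropy proof of Bregman's theorem'', \emph{J. Combin. Theory Ser. A} 77, 161--164 (1997)
\end{thebibliography}
\end{document}
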